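\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}

\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Gated-LS: Distributed Least-Squares Prediction with Nearly Linear Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a $d$-dimensional regression data set is split arbitrarily among machines, the known protocols for matching the best linear predictor to high accuracy either exchange about $d^2$ bits or pay a polynomial in the condition number. We prove that neither cost is necessary if the learned predictor may be piecewise linear. Our protocol, \emph{Gated-LS}, matches the squared loss of every linear predictor of norm at most $B$ up to an additive $\varepsilon$. For a fixed number of workers and $n$ examples, it uses $d\cdot\mathrm{polylog}(dnB/\varepsilon)$ bits and polylogarithmically many rounds, with no assumption relating the data of different workers. Since $\Omega(d\log(1/\varepsilon))$ bits are necessary, this determines the communication complexity of distributed linear regression, as a learning problem, up to logarithmic factors. The predictor also attains the statistical rate $\tO(d/n)$. As an application, we learn halfspaces with any inverse-polynomial margin using $\tO(d^{3/2})$ bits, improving the $\tO(d^2)$ bound of distributed boosting.
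\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $(x_1,y_1),\dots,(x_n,y_n)\in\R^d\times\R$ be examples divided among $s$ workers that communicate with a server. The task is to agree, with few bits, on a predictor $h:\R^d\to\R$ such that
\begin{equation}\label{problem}
L(h):=\frac1n\sum_{i=1}^n\big(h(x_i)-y_i\big)^2\le\min_{\|w\|\le B}L(w)+\varepsilon ,
\end{equation}
where $L(w)$ is the loss of $x\mapsto\ip{w}{x}$. As usual in distributed learning \cite{balcan,daume,kane}, the benchmark is linear but $h$ need not be. We have in mind $n\gg d$, with $B$ and $1/\varepsilon$ arbitrary polynomials in $d$.

There are two standard ways to solve \eqref{problem}. Gradient methods send one vector per worker and round, but need about $\sqrt\kappa$ rounds at condition number $\kappa$. Methods that transmit a second-moment matrix, or a sketch of it, are insensitive to $\kappa$ but send about $d^2$ numbers \cite{vempala,ghadiri}. The two advantages have been combined when the workers have similar second moments, because one worker can then precondition for everybody \cite{dane,disco,spag}. For heterogeneous data, even with two workers, the complexity of \eqref{problem} has been known only to lie between about $d$ and about $d^2$ bits. The same gap exists for halfspaces, where the boosting protocols of \cite{balcan,daume} send $\tO(d)$ examples of $d$ coordinates each.

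We show that for \eqref{problem} the answer is $\widetilde\Theta(d)$. The reason is that a failure of preconditioning can be exploited. Suppose that the other workers have a much larger second moment along a direction $u$ than worker $k$ has. Then a slab $|\ip{u}{x}|\le1$ of suitable width contains almost all points of worker $k$ and excludes the points responsible for the excess. There may be $d$ such directions, but polylogarithmically many random slabs handle all of them. Their intersection is a cell that holds half of the points of worker $k$ and whose second moment is dominated by that of worker $k$. Repeating the construction covers the data by $O(s\log n)$ cells.

We then fit one linear function per cell. The domination is one-sided, so the separate regression problems may still be ill conditioned. We couple them by a penalty that vanishes whenever all cells use the same linear function. The penalty costs nothing against the benchmark in \eqref{problem}, and it makes the joint problem well conditioned relative to matrices that the workers already hold. No matrix is ever transmitted.

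Our contributions are the following.
\begin{itemize}
\item We give a protocol, Gated-LS, that solves \eqref{problem} with $\tO(s^3d)$ bits in $\tO(s)$ rounds, for every data set and every division of it. For fixed $s$ the number of bits is optimal up to logarithmic factors.
\item We prove that its output has excess population risk $\tO(sd/n)$ for arbitrary, and possibly unrelated, local distributions.
\item We learn halfspaces of margin $\gamma$ with $\tO(s^{7/2}d^{3/2})$ bits, where the dependence on $1/\gamma$ is polylogarithmic. To our knowledge, this is the first such bound that is subquadratic in $d$.
\end{itemize}

\section{Related Work}

\begin{table*}[t]
\centering
\caption{Protocols for a fixed number of workers. Logarithmic factors in $d,n,B,\kappa,1/\varepsilon,1/\gamma$ are hidden.}
\label{comparison}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Task & Method & Bits & Rounds & Arbitrary split & Output\\
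\hline
Regression & Accelerated gradient descent & $\tO(d\sqrt\kappa)$ & $\tO(\sqrt\kappa)$ & yes & linear\\
Regression & Matrices or sampled rows \cite{vempala,ghadiri} & $\tO(d^2)$ & $\tO(1)$ & yes & linear\\
Regression & Statistical preconditioning \cite{dane,disco,spag} & $\tO(d)$ & $\tO(1)$ & no & linear\\
Regression & Gated-LS (Theorem \ref{main}) & $\tO(d)$ & $\tO(1)$ & yes & piecewise linear\\
\hline
Halfspaces & Distributed boosting \cite{balcan,daume} & $\tO(d^2)$ & $\tO(1)$ & yes & vote of halfspaces\\
Halfspaces & Theorem \ref{halfspace} & $\tO(d^{3/2})$ & $\tO(\sqrt d)$ & yes & vote of piecewise linear rules\\
\hline
\end{tabular}
\end{table*}

Tsitsiklis and Luo \cite{tsitsiklis} began the study of convex optimization with a bit budget and proved a lower bound of order $d\log(1/\varepsilon)$. Alistarh and Korhonen \cite{alistarh} extended it to many machines and left the dependence on $\kappa$ open. Arjevani and Shamir \cite{arjevani} showed that a broad class of algorithms needs $\Omega(\sqrt\kappa)$ rounds on unrelated quadratics, and that one-round protocols need $\Omega(d^2)$ bits. For regression with $b$-bit entries, Vempala et al.\ \cite{vempala} proved bounds of $\tO(sd^2b)$ and $\Omega(sd+d^2b)$. Ghadiri et al.\ \cite{ghadiri} obtained $\tO(sd(b+\log\kappa)\log(1/\varepsilon)+d^2b)$ bits at high accuracy. These lower bounds concern protocols that output a coefficient vector, so they do not apply to \eqref{problem}. Bounds sublinear in $d$ are possible at a cost polynomial in the norms and in $1/\varepsilon$ \cite{acharya}.

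For classification, Balcan et al.\ \cite{balcan} and Daum\'e et al.\ \cite{daume} introduced distributed boosting, and Kane et al.\ \cite{kane} studied protocols that transmit examples. Braverman et al.\ \cite{braverman} showed that two parties can learn halfspaces over a domain of $N$ points with $\tO(d\log N)$ bits, which is tight over worst-case domains. On a grid fine enough to preserve a margin $\gamma$, this is again $\tO(d^2)$.

Several of our tools have precedents. Removing points until the second moment is controlled goes back to Blum et al.\ \cite{blum}. The closest result to our cell construction is due to Goel et al.\ \cite{goel}. In a centralized setting with covariate shift, they build a selector that accepts most of one distribution and bounds the second moments of another. Filtering along a high matrix power applied to a random vector, with a trace of a matrix power as the potential, comes from fast robust statistics \cite{dkklt,dkpp}. Combining local predictors through input-dependent weights appears in Mansour et al.\ \cite{mansour}, where the weights use the local densities. Keeping the second-moment preconditioner on the worker while quantizing the traffic in both directions follows Chen et al.\ \cite{chen}. For halfspaces we use a potential in the style of Karmarkar \cite{karmarkar} and standard boosting \cite{freund}.

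The new steps are to use filtering to create the similarity that local preconditioning needs, and to couple the cells so that one-sided domination gives linear convergence with no loss against the benchmark. Table \ref{comparison} compares the resulting bounds.

\section{Preliminaries}

Worker $k$ holds the examples with indices in $S_k$, and the sets $S_1,\dots,S_s$ partition $[n]$. For $C\subseteq[n]$ let
\[
\Sigma(C)=\frac1n\sum_{i\in C}x_ix_i^\top .
\]
We write $\|z\|_M=(z^\top Mz)^{1/2}$, and $\|\cdot\|$ for the Euclidean and operator norms.

\begin{assumption}\label{bounded}
All examples satisfy $\|x_i\|\le1$ and $|y_i|\le1$. Repeated examples are allowed. The numbers $s,d,n$, the radius $B\ge1$, the accuracy $\varepsilon\in(0,1]$ and the failure probability $\delta\in(0,1]$ are public.
\end{assumption}

\begin{definition}
In a \emph{protocol}, the server and the workers exchange self-delimiting bit strings. In one round the server sends messages to workers and receives their replies. Local computation is exact and may be randomized. The cost is the total number of bits in both directions, with a broadcast charged once per recipient. At the end, the server outputs a predictor.
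\end{definition}

\begin{remark}
If $\Sigma([n])\succeq I/\kappa$, the unconstrained least-squares solution $w$ satisfies $\|w\|^2/\kappa\le w^\top\Sigma([n])w\le1$. So $B=\sqrt\kappa$ makes the norm constraint in \eqref{problem} vacuous. Our bounds depend on $B$ only through $\log B$.
\end{remark}

All parameters are set from a single logarithm:
\begin{equation}\label{params}
\begin{gathered}
\Lambda=\Big\lceil4\log_2\frac{8sdnB}{\varepsilon\delta}\Big\rceil,\qquad \rho=2^{-\Lambda},\qquad q=2\Lambda,\\
r=2q+1,\qquad R=\lceil4r\ln r\rceil,\qquad K=200sR,\\
\beta=4\Lambda K,\qquad \chi=2\Lambda\beta,\qquad \zeta=\rho^{3q}.
\end{gathered}
\end{equation}

\begin{definition}
The \emph{quantizer} $\Q$ clips each coordinate to $[-1/\zeta,1/\zeta]$ and rounds it to the nearest multiple of $\zeta/d$. Its output takes $O(d\Lambda^2)$ bits, and $\|\Q(z)-z\|\le\zeta$ whenever $\|z\|\le1/\zeta$.
\end{definition}

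\begin{definition}
A \emph{gated predictor} consists of vectors $u_{j,t}\in\R^d$, for $j\le J$ and $t\le R$, and of $W=(w_1,\dots,w_J)\in\R^{dJ}$. The \emph{cell} of $x$ is the smallest $j$ such that $|\ip{u_{j,t}}{x}|\le1$ for all $t\le R$. The prediction is $h_W(x)=\ip{w_j}{x}$ for this $j$, and $h_W(x)=0$ if there is no such $j$.
\end{definition}

\section{Gated-LS}

The protocol has two parts. Algorithm \ref{alg1} builds the cells from the features, and Algorithm \ref{alg2} fits the linear functions.

In Algorithm \ref{alg1}, the worker with the most uncovered points \emph{leads} the next cell. It forms the regularized second moment $M_j$ of these points and keeps it. Each slab is found by a short power iteration that compares the points still in the cell with $M_j$.

\begin{algorithm}[t]
\caption{\ Gated-LS: building the cells}\label{alg1}
\begin{algorithmic}[1]
\STATE Set $U=[n]$ and $j=0$.
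\WHILE{$U\ne\emptyset$}
\STATE Set $j\leftarrow j+1$. The workers report $|U\cap S_k|$. A worker $k$ with the largest count becomes the leader.
\STATE The leader sets $P_j=U\cap S_k$, $M_j=\Sigma(P_j)+\rho I$ and $\tau_j=\sqrt{|P_j|/(2Rn)}$. Set $C=U$.
\FOR{$t=1,\dots,R$}
\STATE The leader draws $g\sim\mathcal N(0,I)$ and sets $z=M_j^{-1/2}g/\|g\|$.
\FOR{$l=1,\dots,q$}
\STATE The leader sends $\hat z=\Q(z)$, which is broadcast.
\STATE Each worker $k'$ sends $\Q(\Sigma(C\cap S_{k'})\hat z)$. The server forwards the sum $\sigma$ to the leader.
\STATE The leader sets $z=\hat z+M_j^{-1}\sigma$.
\ENDFOR
\STATE The leader sends $u_{j,t}=\Q\big(\tfrac34\tau_jz/\|z\|_{M_j}\big)$, which is broadcast.
\STATE Set $C\leftarrow\{i\in C:|\ip{u_{j,t}}{x_i}|\le1\}$.
\ENDFOR
\STATE Set $C_j=C$ and $U\leftarrow U\setminus C_j$.
\ENDWHILE
\STATE Set $J=j$.
\end{algorithmic}
\end{algorithm}

The sets $U$ and $C$ are never sent, since each worker can maintain its own part of them. The set $C_j$ consists exactly of the examples whose cell is $j$.

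Algorithm \ref{alg2} minimizes the coupled objective
\begin{equation}\label{coupled}
\begin{split}
G(W)={}&L(h_W)+\rho\sum_{j=1}^J\|w_j\|^2\\
&+\frac1n\sum_{j=1}^J\sum_{i\in P_j}\big(\ip{w_j}{x_i}-h_W(x_i)\big)^2 .
\end{split}
\end{equation}
The last term asks $w_j$ to agree with the final predictor on those points of its leader that fell into later cells. Write $G=\sum_kG_k$, where $G_k$ collects the losses of the examples in $S_k$ and the two penalty terms of each cell led by worker $k$. Worker $k$ can evaluate $G_k$ alone.

\begin{algorithm}[t]
\caption{\ Gated-LS: fitting the cells}\label{alg2}
\begin{algorithmic}[1]
\STATE All parties set $W=0$.
\FOR{$t=1,\dots,\chi\Lambda$}
\STATE Each worker $k$ sends $\Q\big(\tfrac12\nabla_{w_j}G_k(W)\big)$ for all $j\le J$.
\STATE For each $j$, the server forwards the sum $\sigma_j$ of these vectors to the leader of cell $j$.
\STATE That leader sends $w_j\leftarrow\Q\big(w_j-\beta^{-1}M_j^{-1}\sigma_j\big)$, which is broadcast.
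\ENDFOR
\end{algorithmic}
{\bf Output:} $h=h_W$, known to all parties.
\end{algorithm}

\subsection{Complexity Analysis}

The main guarantee is a Pythagorean inequality, which is stronger than \eqref{problem}. All proofs are in the appendices.

\begin{theorem}\label{main}
Under Assumption \ref{bounded}, Gated-LS uses $O(s^3d\Lambda^8)$ bits and $O(s\Lambda^5)$ rounds. Its output $h$ is described by $O(sd\Lambda^5)$ bits. With probability at least $1-\delta$, every $w$ with $\|w\|\le B$ satisfies
\begin{equation}\label{pyth}
L(h)+\frac1n\sum_{i=1}^n\big(h(x_i)-\ip{w}{x_i}\big)^2\le L(w)+\varepsilon .
\end{equation}
\end{theorem}

\begin{remark}
The protocol sends $O(s^3\Lambda^6)$ vectors in total, and its local work is ordinary linear algebra. Because $n$ enters only through $\Lambda$, integer weights on the examples can be handled by repetition, even if each weight is known only to its owner. We have not optimized the powers of $\Lambda$.
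\end{remark}

The volume argument of \cite{tsitsiklis} applies to predictors of any form and gives the matching dependence on $d$.

\begin{theorem}\label{lower}
Let $n=d$ and $B\ge\sqrt d$. Every protocol that achieves \eqref{problem} with probability at least $1/2$ on all inputs has worst-case cost at least $\frac d2\log_2\frac1{5\varepsilon}-1$ bits.
\end{theorem}

Thus, for fixed $s$, $B\ge\sqrt d$ and $\varepsilon\le1/10$, the worst-case communication complexity of \eqref{problem} is $\widetilde\Theta(d)$.

The second term in \eqref{pyth} also gives a fast statistical rate, by the offset argument of \cite{audibert,liang}.

\begin{corollary}\label{risk}
Suppose that the examples are independent and satisfy Assumption \ref{bounded}, and that those of worker $k$ have law $\mathcal D_k$. Let $\mathcal R$ be the squared-loss risk under $\sum_k(|S_k|/n)\mathcal D_k$, and let $\bar h$ be the output of Gated-LS clipped to $[-1,1]$. Fix $w$ with $\|w\|\le B$ and $|\ip{w}{x}|\le1$ almost surely. Then, with probability at least $1-2\delta$,
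\[
\mathcal R(\bar h)\le\mathcal R(w)+\varepsilon+O\big(sd\Lambda^5/n\big).
\]
\end{corollary}

\section{Application to Halfspaces}

We now use Gated-LS for binary classification.

\begin{assumption}\label{margin}
We have $\|x_i\|\le1$ and $y_i\in\{-1,1\}$. For a public $\gamma\in(0,1]$ and an unknown unit vector $w^*$, the margins $\mu_i=y_i\ip{w^*}{x_i}$ are all at least $\gamma$.
\end{assumption}

Say that $h$ \emph{errs} on example $i$ if $y_ih(x_i)\le0$. A single least-squares fit can err on many examples when the margins have very different sizes. Algorithm \ref{alg3} corrects this on a sample of size $m$ by rescaling the examples. It uses
\[
\theta=\frac1{50\sqrt m},\quad
\lambda_0=\Big\lceil\frac{50}{\theta\gamma^8}\Big\rceil,\quad
T=\Big\lfloor\frac{7\ln(1/\gamma)}{\theta}\Big\rfloor+1 .
\]
Each scale $\lambda_i$ stays with the owner of example $i$. The scales affect only multiplicities and targets, so the returned predictor can be evaluated without knowing them.

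\begin{algorithm}[t]
\caption{\ Weak learner on a sample of size $m$}\label{alg3}
\begin{algorithmic}[1]
\STATE Set $\lambda_i=\lambda_0$ for every sampled example.
\FOR{$t=1,\dots,T$}
\STATE Compute and broadcast $n'=\sum_i\lambda_i^2$.
\STATE Run Gated-LS on $\lambda_i^2$ copies of each $(x_i,y_i/\lambda_i)$, with $B=1$ and $\varepsilon=1/(100n')$. Call the result $h$.
\STATE The workers report their error counts. If $h$ errs on at most $m/4$ sampled examples, return $h$.
\STATE Set $a_i=\lambda_iy_ih(x_i)$ and $\lambda_i\leftarrow\lceil\lambda_i(1-\theta a_i)\rceil$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Boosting this learner with $m=\tO(sd)$ gives the following result.

\begin{theorem}\label{halfspace}
Under Assumption \ref{margin}, there is a protocol that, with probability at least $1-\delta$, outputs a classifier correct on all $n$ examples after $\tO(s^{7/2}d^{3/2})$ bits and $\tO(s^{3/2}d^{1/2})$ rounds. The classifier is described by $\tO(sd)$ bits. Here $\tO$ hides powers of $\log(2sdn/(\gamma\delta))$.
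\end{theorem}

\begin{remark}
By the Occam bound for consistent classifiers, $n=\tO(sd/\varepsilon)$ independent examples suffice for population error $\varepsilon$. So halfspaces with margin $\gamma$ are PAC learnable under arbitrary local distributions with $d^{3/2}\,\mathrm{polylog}(d/(\gamma\varepsilon\delta))$ bits when $s$ is fixed.
\end{remark}

\section{Conclusion}

For a fixed number of workers, $\widetilde\Theta(d)$ bits are necessary and sufficient to predict as well as the best linear function under the squared loss. Polylogarithmically many rounds suffice, and neither heterogeneity nor conditioning costs more than logarithmic factors.

Three questions are not settled here. First, the output is piecewise linear, and we make no claim about the cost of computing a single coefficient vector. Second, the factor $s^3$ is probably not optimal. For $s$ beyond about $d^{1/3}$, the $\tO(sd+d^2)$ protocol of \cite{ghadiri} is cheaper. Third, for halfspaces we show that quadratic communication is unnecessary, but a gap remains between $d$ and $d^{3/2}$.

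\appendices
\section{Proofs for Gated-LS}

Lemmas \ref{rounding}--\ref{domination} analyze Algorithm \ref{alg1}, and Lemmas \ref{condition} and \ref{convergence} analyze Algorithm \ref{alg2}. From \eqref{params} we have $\Lambda\ge12$ and
\begin{equation}\label{crude}
s,\ d,\ n,\ 2q,\ 2R,\ \Lambda^2\le\rho^{-1},\qquad \beta\le\chi\le\rho^{-4}.
\end{equation}
In particular $\rho\le\tau_j\le1$ and $\zeta\le\rho^{72}$. Assumption \ref{bounded} gives $\rho I\preceq M_j\preceq2I$.

\begin{notation}\label{slabnotation}
Fix a cell $j$ and a slab $t$, and write $M,P,\tau,u$ for $M_j,P_j,\tau_j,u_{j,t}$. Let $C$ and $C'$ be the current set before and after this slab is applied. Put
\begin{gather*}
A=I+M^{-1/2}\Sigma(C)M^{-1/2},\qquad \Phi=\tr A^r,\\
z^\circ=M^{-1/2}A^qg/\|g\|,\qquad u^\circ=\tfrac34\tau z^\circ/\|z^\circ\|_M .
\end{gather*}
Define $A'$ and $\Phi'$ in the same way from $C'$.
\end{notation}

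\begin{lemma}\label{rounding}
For every $g\ne0$ we have $\|u-u^\circ\|\le\tau/8$.
\end{lemma}
\begin{proof}
Without quantization, each inner step multiplies $z$ by
\[
I+M^{-1}\Sigma(C)=M^{-1/2}AM^{1/2},
\]
so the last iterate would be $z^\circ$. This matrix has norm at most $2/\rho\le\rho^{-2}$. Hence all unquantized iterates have norm at most $\rho^{-2q-1}$.

Let $e_l$ be the difference between the actual and the unquantized iterate after $l$ steps, so $e_0=0$. As long as $\|e_l\|\le1$, no clipping occurs in the next step, and
\[
\|e_{l+1}\|\le\frac2\rho\big(\|e_l\|+\zeta\big)+\frac{s\zeta}\rho\le\frac2\rho\big(\|e_l\|+2s\zeta\big).
\]
By induction and \eqref{crude}, $\|e_l\|\le2sq\zeta(2/\rho)^q\le\rho^{q-2}$ for all $l\le q$.

Since $A\succeq I$, we have $\|z^\circ\|_M\ge1$. Therefore the final iterate $z$ satisfies
\[
\Big\|\frac z{\|z\|_M}-\frac{z^\circ}{\|z^\circ\|_M}\Big\|_M\le2\|e_q\|_M\le2\sqrt2\,\rho^{q-2}.
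\]
Passing to the Euclidean norm costs a factor $\rho^{-1/2}$, and the last quantization adds $\zeta$. So $\|u-u^\circ\|\le3\tau\rho^{q-3}+\zeta\le\tau/8$.
\end{proof}

\begin{lemma}\label{halving}
Almost surely, $|P_j\setminus C_j|\le|P_j|/2$ for every $j$. Consequently each worker leads at most $\Lambda$ cells, each example lies in at most $\Lambda$ of the sets $P_j$, and $J\le s\Lambda$.
\end{lemma}
\begin{proof}
Lemma \ref{rounding} gives $\|u\|_M\le\frac34\tau+\frac{\sqrt2}8\tau\le\tau$. The number of $i\in P$ with $|\ip{u}{x_i}|>1$ is thus at most
\[
\sum_{i\in P}\ip{u}{x_i}^2\le n\|u\|_M^2\le\frac{|P|}{2R}.
\]
Summing over the $R$ slabs proves the first claim. Each time a worker leads, its number of uncovered examples is at least halved. This can happen at most $1+\log_2n\le\Lambda$ times.
\end{proof}

\begin{lemma}\label{smallball}
Let $D$ be a $d\times d$ matrix with Frobenius norm $F$. Let $v\ne0$, $c>0$ and $g\sim\mathcal N(0,I)$. Then
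\[
\Pr\big[\,|\ip{g}{v}|\le c\|Dg\|\,\big]\le2cF/\|v\| .
\]
\end{lemma}
\begin{proof}
We may assume $\|v\|>2cF$. Write $g=g_1v/\|v\|+g_\perp$, where $g_\perp\perp v$ and $g_1\sim\mathcal N(0,1)$ is independent of $g_\perp$. On the event in question,
\[
|g_1|\,\|v\|\le cF|g_1|+c\|Dg_\perp\|,
\]
so $|g_1|\le2c\|Dg_\perp\|/\|v\|$. Condition on $g_\perp$ and use $\Pr[|g_1|\le a]\le a$. The claim follows from $\E\|Dg_\perp\|\le F$.
\end{proof}

\begin{lemma}\label{domination}
With probability at least $1-\delta$,
\begin{equation}\label{dom}
\Sigma(C_j)\preceq KM_j\qquad\text{for all }j\le J.
\end{equation}
\end{lemma}
\begin{proof}
Use Notation \ref{slabnotation} and condition on everything that happens before $g$ is drawn. Put
\[
F^2=\tr A^{2q},\qquad v_i=A^qM^{-1/2}x_i .
\]
Since $r=2q+1$,
\begin{equation}\label{phi}
\Phi=\tr(AA^{2q})=F^2+\frac1n\sum_{i\in C}\|v_i\|^2 .
\end{equation}
Let $e$ be a unit eigenvector of $A'$ with eigenvalue $\alpha$. By Jensen's inequality and $A\succeq A'$,
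\[
e^\top A^{2q}e\ge(e^\top Ae)^{2q}\ge\alpha^{2q}.
\]
Multiplying by $\alpha$ and summing over an orthonormal eigenbasis gives
\begin{equation}\label{phiprime}
\Phi'\le\tr(A'A^{2q})=F^2+\frac1n\sum_{i\in C'}\|v_i\|^2 .
\end{equation}

If $i\in C'$, then $|\ip{u^\circ}{x_i}|\le3/2$ by Lemma \ref{rounding}. By the definition of $u^\circ$, this says
\[
|\ip{g}{v_i}|\le\frac2\tau\|A^qg\| .
\]
For $v_i\ne0$, Lemma \ref{smallball} yields $\Pr[i\in C']\le4F/(\tau\|v_i\|)$. We insert this into \eqref{phiprime} and use Cauchy--Schwarz, \eqref{phi} and $|C|\le|U|\le s|P|$:
\begin{align*}
\E\Phi'&\le F^2+\frac{4F}\tau\cdot\frac1n\sum_{i\in C}\|v_i\|\\
&\le F^2+\frac{4F}\tau\sqrt{\frac{s|P|}n}\sqrt\Phi\\
&=F^2+4\sqrt{2sR}\,F\sqrt\Phi\ \le\ 7\sqrt{sR}\,F\sqrt\Phi .
\end{align*}
The last step uses $F^2\le\Phi$. H\"older's inequality gives $F^2\le d^{1/r}\Phi^{1-1/r}\le2\Phi^{1-1/r}$. As $K/2=100sR$, we obtain
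\[
\E\Phi'\le\sqrt{K/2}\ \Phi^{1-1/(2r)} .
\]

Now condition only on the history before cell $j$. Let $\Psi_t$ be the value of $\Phi/(K/2)^r$ after $t$ slabs. The last display and Jensen's inequality give
\[
\E\Psi_t\le(\E\Psi_{t-1})^{1-1/(2r)} .
\]
Initially $\Psi_0\le d(2/\rho)^r\le2^{r^2}$. The choice of $R$ gives $(1-\frac1{2r})^R\le r^{-2}$, so $\E\Psi_R\le2$.

If $\Sigma(C_j)\not\preceq KM_j$, then the final matrix $A$ has an eigenvalue above $K$, and so $\Psi_R>2^r$. By Markov's inequality this has probability at most $2^{1-r}=\rho^4$. There are at most $n$ cells, and $n\rho^4\le\delta$.
\end{proof}

\begin{notation}\label{quadnotation}
Write \eqref{coupled} as $G(W)=W^\top HW-2\ip{b}{W}+G(0)$ with $H$ symmetric. Let $W^*=H^{-1}b$ and $\mathbf M=\mathrm{diag}(M_1,\dots,M_J)$. Then
\[
\|W\|_H^2=X(W)+Y(W)+\rho\|W\|^2,
\]
where $X(W)=\frac1n\sum_ih_W(x_i)^2$ and $Y(W)$ is the last term of \eqref{coupled}.
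\end{notation}

\begin{lemma}\label{condition}
If \eqref{dom} holds, then $\frac1{2\Lambda}\mathbf M\preceq H\preceq\beta\mathbf M$.
\end{lemma}
\begin{proof}
Fix $W$ and let $V=\frac1n\sum_j\sum_{i\in P_j}\ip{w_j}{x_i}^2$, so that $\|W\|_{\mathbf M}^2=V+\rho\|W\|^2$. By Lemma \ref{halving},
\[
\frac1n\sum_j\sum_{i\in P_j}h_W(x_i)^2\le\Lambda X .
\]
The inequality $(a+a')^2\le2a^2+2a'^2$ therefore gives
\[
V\le2Y+2\Lambda X,\qquad Y\le2V+2\Lambda X .
\]
The first bound shows $\|W\|_{\mathbf M}^2\le2\Lambda\|W\|_H^2$. By \eqref{dom},
\[
X=\sum_jw_j^\top\Sigma(C_j)w_j\le K\|W\|_{\mathbf M}^2 .
\]
Together with the second bound, this gives
\[
\|W\|_H^2\le\big(2+(2\Lambda+1)K\big)\|W\|_{\mathbf M}^2\le\beta\|W\|_{\mathbf M}^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{convergence}
If \eqref{dom} holds, the output $\widehat W$ of Algorithm \ref{alg2} satisfies $\|\widehat W-W^*\|_H\le2\rho$ and $\|\widehat W\|_H\le3$.
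\end{lemma}
\begin{proof}
We have $\|W^*\|_H^2=G(0)-G(W^*)\le1$. The iterates obey
\[
W_{t+1}-W^*=(I-\beta^{-1}\mathbf M^{-1}H)(W_t-W^*)+e_t,
\]
where $e_t$ is caused by quantization. The matrix in parentheses is self-adjoint for the inner product defined by $H$. By Lemma \ref{condition}, its eigenvalues lie in $[0,1-1/\chi]$.

We show by induction that
\begin{equation}\label{contract}
\|W_t-W^*\|_H\le(1-1/\chi)^t+\rho .
\end{equation}
This holds for $t=0$. If it holds for $t$, then $\|W_t\|_H\le3$, and $H\succeq\rho I$ gives $\|W_t\|\le3/\sqrt\rho$. Each $\frac12\nabla G_k(W)$ has the form $H_kW-b_k$ with $0\preceq H_k\preceq H\preceq2\beta I$ and $\|b_k\|\le1$. By \eqref{crude}, every vector quantized in this step has norm at most $\rho^{-20}$, so no clipping occurs.

Each of the $J$ blocks of $e_t$ therefore has norm at most $s\zeta/\rho+\zeta$. Since $\zeta\le\rho^{72}$,
\[
\|e_t\|_H\le\sqrt{2\beta J}\cdot\frac{2s\zeta}\rho\le\frac\rho\chi .
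\]
This proves \eqref{contract} for $t+1$. At $t=\chi\Lambda$, its right side is at most $e^{-\Lambda}+\rho\le2\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We have $J\le s\Lambda$, $R=O(\Lambda^2)$ and $\chi=O(s\Lambda^4)$. Algorithm \ref{alg1} takes $O(JRq)=O(s\Lambda^4)$ rounds with $O(s)$ messages each. Algorithm \ref{alg2} takes $O(s\Lambda^5)$ rounds with $O(sJ)$ messages each. Every message is a count, a quantized vector, or a sum of $s$ quantized vectors, and so takes $O(d\Lambda^2)$ bits. The output consists of $J(R+1)=O(s\Lambda^3)$ quantized vectors. This proves the three resource bounds.

Assume \eqref{dom}, which has probability at least $1-\delta$ by Lemma \ref{domination}. Fix $w$ with $\|w\|\le B$ and let $\overline W=(w,\dots,w)$. Every example lies in a cell, so $h_{\overline W}(x_i)=\ip{w}{x_i}$ and $Y(\overline W)=0$. Hence
\[
G(\overline W)\le L(w)+\rho JB^2,\qquad \|\overline W\|_H^2\le(1+\rho J)B^2\le4B^2 .
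\]
Since $G(W)=G(W^*)+\|W-W^*\|_H^2$, Lemma \ref{convergence} gives
\begin{align*}
&G(\overline W)-G(\widehat W)\\
&\quad=\|\overline W-\widehat W\|_H^2+2(\overline W-\widehat W)^\top H(\widehat W-W^*)\\
&\quad\ge\|\overline W-\widehat W\|_H^2-20\rho B .
\end{align*}
Moreover $L(h)\le G(\widehat W)$, and the second term in \eqref{pyth} equals $X(\widehat W-\overline W)\le\|\overline W-\widehat W\|_H^2$. So the left side of \eqref{pyth} is at most
\[
L(w)+21\rho s\Lambda B^2\le L(w)+21\sqrt\rho\,sB^2\le L(w)+\varepsilon,
\]
because $\sqrt\rho\le\varepsilon^2/(64s^2B^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Give one worker the $d$ standard basis vectors, with a label vector $y$ uniform on $[-1,1]^d$. The vector $w=y$ has norm at most $B$ and zero loss. Suppose the protocol uses at most $N$ bits. Fix its random choices so that it succeeds with probability at least $1/2$ over $y$. The server then has at most $2^N$ possible outputs.

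An output $h$ succeeds only if $y$ is within distance $\sqrt{\varepsilon d}$ of $(h(x_1),\dots,h(x_d))$. A ball of this radius has volume at most $(2\pi e\varepsilon)^{d/2}$. Thus $2^N(2\pi e\varepsilon)^{d/2}\ge2^{d-1}$, and the claim follows from $\pi e/2<5$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{risk}]
Both $y_i$ and $\ip{w}{x_i}$ lie in $[-1,1]$, so clipping $h$ does not increase either term on the left of \eqref{pyth}. For a fixed function $f$ with values in $[-1,1]$, define
\begin{align*}
Z_i(f)&=(f(x_i)-y_i)^2-(\ip{w}{x_i}-y_i)^2\\
&\qquad+(f(x_i)-\ip{w}{x_i})^2\\
&=2\,(f(x_i)-\ip{w}{x_i})(f(x_i)-y_i).
\end{align*}
By Theorem \ref{main}, $\frac1n\sum_iZ_i(\bar h)\le\varepsilon$ with probability at least $1-\delta$.

Let $\nu=\frac1n\sum_i\E(f(x_i)-\ip{w}{x_i})^2$. Then $|Z_i|\le8$ and $\frac1n\sum_i\E Z_i^2\le16\nu$, while $\frac1n\sum_i\E Z_i=\mathcal R(f)-\mathcal R(w)+\nu$. By Bernstein's inequality, with probability at least $1-e^{-\xi}$,
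\begin{align*}
\frac1n\sum_iZ_i(f)&\ge\mathcal R(f)-\mathcal R(w)+\nu-\sqrt{\frac{32\nu\xi}n}-\frac{11\xi}n\\
&\ge\mathcal R(f)-\mathcal R(w)-\frac{19\xi}n .
\end{align*}
There are at most $2^N$ possible outputs, where $N=O(sd\Lambda^5)$. Take $\xi=N+\ln(1/\delta)$ and apply a union bound over their clipped versions.
\end{proof}

\section{Proofs for Halfspaces}

\begin{lemma}\label{rescale}
Suppose that every call to Gated-LS in Algorithm \ref{alg3} satisfies \eqref{pyth}. Then the algorithm returns a predictor, and $1\le\lambda_i\le m\lambda_0/\gamma$ throughout.
\end{lemma}
\begin{proof}
Consider an iteration that does not return. For $\|w\|\le1$ put $c_i=\lambda_iy_i\ip{w}{x_i}$. Multiplying \eqref{pyth} by $n'$ gives
\[
\sum_i(1-a_i)^2+\sum_i(a_i-c_i)^2\le\sum_i(1-c_i)^2+\frac1{100},
\]
which is equivalent to
\begin{equation}\label{obtuse}
\sum_i(1-a_i)(c_i-a_i)\le\frac1{200}.
\end{equation}

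Taking $w=0$ shows $\sum_ia_i^2\le\sum_ia_i+1/200$. More than $m/4$ of the $a_i$ are nonpositive, so $\sum_i(1-a_i)^2\ge m/4$. These two facts imply
\[
\sum_ia_i\le\frac{3m}4+\frac1{200},\qquad\sum_ia_i^2\le m .
\]
In particular $|\theta a_i|\le1/50$, so the new scales are positive integers. Let $\ell=\frac1m\sum_i\ln\lambda_i$, and mark updated quantities by a prime. Using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, we get
\begin{equation}\label{geomean}
\ell'\ge\ell-0.755\,\theta-\theta^2\ge\ell-0.8\,\theta .
\end{equation}

Next let $Z=\sum_i\lambda_i\mu_i$ and take $w=w^*$ in \eqref{obtuse}. Since $(1-a_i)a_i\le1/4$, we obtain $\sum_ia_i\lambda_i\mu_i\ge Z-m$. Rounding the scales up adds at most $m$ to $Z$, because $\mu_i\le1$. Hence
\begin{equation}\label{arithmean}
Z'\le(1-\theta)Z+2m .
\end{equation}

The arithmetic--geometric mean inequality gives $Z\ge m\gamma e^\ell$ at all times. By \eqref{geomean}, during the first $T$ updates,
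\[
Z\ge m\gamma\lambda_0e^{-\theta T}\ge m\lambda_0\gamma^8e^{-\theta}\ge40m/\theta .
\]
So \eqref{arithmean} gives $Z'\le(1-0.95\,\theta)Z$. In particular $Z$ decreases, and $\lambda_i\le Z/\gamma\le m\lambda_0/\gamma$.

The potential $\ln(Z/m)-\ell$ starts at a value of at most $0$, is never below $\ln\gamma$, and drops by at least $0.15\,\theta$ per update. Since $0.15\,\theta T>\ln(1/\gamma)$, there cannot be $T$ updates. The algorithm therefore returns.
\end{proof}

\begin{proof}[Proof of Theorem \ref{halfspace}]
Let $T_0=\lceil20\ln n\rceil+1$ and
\[
m=\Big\lceil c_0\,sd\log_2^5\frac{2sdn}{\gamma\delta}\Big\rceil,
\]
where $c_0$ is a large absolute constant. Give every example weight $1$ and repeat the following stage $T_0$ times.

The workers report their total weights. The server draws multinomial counts from these totals, and the workers sample locally. This produces $m$ independent examples with probabilities proportional to the weights. The parties run Algorithm \ref{alg3} on this sample, with failure probability $\delta/(2TT_0)$ in each call to Gated-LS. Each worker then doubles the weight of each of its examples on which the returned predictor errs.

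The final classifier is the majority vote of the signs of the $T_0$ returned predictors.

With probability at least $1-\delta/2$, all calls satisfy \eqref{pyth}. Lemma \ref{rescale} then gives $n'\le m(m\lambda_0/\gamma)^2$. So every call has $\Lambda=O(\log(2sdnm/(\gamma\delta)))$. By Theorem \ref{main}, every returned predictor belongs to a fixed class of size at most $2^N$, where
\[
N=O\Big(sd\log^5\frac{2sdnm}{\gamma\delta}\Big).
\]
For $c_0$ large enough, $m\ge72\,(N+\ln(2T_0/\delta))$. Apply Hoeffding's inequality in each stage, conditionally on the earlier stages, with a union bound over this class. With probability at least $1-\delta/2$, in all stages the weighted error of every predictor in the class exceeds its sample error by at most $1/12$. Every returned predictor then has weighted error at most $1/4+1/12=1/3$.

The total weight thus grows by a factor of at most $4/3$ per stage. At the end it is at most $n(4/3)^{T_0}<2^{T_0/2}$. An example on which at least half of the predictors err would have weight at least $2^{T_0/2}$. There is no such example, so the majority vote is correct on all $n$ examples.

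There are at most $TT_0=\tO(\sqrt{sd})$ calls to Gated-LS. Each costs $\tO(s^3d)$ bits and $\tO(s)$ rounds, and the remaining messages cost $\tO(s)$ bits per call. The classifier consists of $T_0$ predictors of $\tO(sd)$ bits each.
\end{proof}

\end{document}
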